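# Rotting bandits are harder than stochastic ones when the learner reacts rarely

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a rested rotting bandit, the mean reward of an arm can only decrease as the arm is pulled. Seznec et al. (2019) showed that this costs nothing in regret, up to logarithms, for a learner that sees every reward at once and may change arm at every round. We ask how often the learner really has to react. For $K$ arms with means in $[0,1]$ and horizon $T$, we determine the minimax regret with at most $S$ switches and $B$ batches, up to universal constants, for all budgets and noise levels. Regret of order $\sqrt{KT}$ takes $K^{3/4}T^{1/4}$ switches. The number of batches it takes first grows and then shrinks with $K$, peaking at $T^{3/5}$, and the two budgets must sum to order $\sqrt{KT}$. In stationary bandits, both budgets can be doubly logarithmic in $T$. We also obtain the exact order of the cost of delayed feedback. A single algorithm, *filtering against a descending threshold* (FADE), attains all the upper bounds.

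## 1 Introduction

Many actions lose value with use: a recommendation bores its audience, and an exercise has less left to teach. The *rotting bandit* models this by letting the mean of each arm be an unknown non-increasing function of its number of pulls. Heidari et al. (2016) solved the noiseless problem, and Levine et al. (2017) obtained regret $\widetilde O(K^{1/3}T^{2/3})$ with noise. Seznec et al. (2019) then reached the stationary rate $\widetilde O(\sqrt{KT})$ with the algorithm FEWA, whose constants were improved by RAW-UCB (Seznec et al., 2020).

These two algorithms reconsider their choice after every reward. Yet the total reward depends only on how many times each arm is pulled, so an oracle needs at most $K-1$ switches and no feedback. A learner facing stationary arms needs little more. It reaches regret $\widetilde O(\sqrt{KT})$ with $O(K\log\log T)$ switches (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2023) and $O(\log\log T)$ batches (Perchet et al., 2016; Gao et al., 2019). Those methods discard bad arms for good. Under rotting, a discarded arm may become the best one again.

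In this paper, we ask *how many switches and how much feedback it takes for rotting to be free*, and we give the complete trade-off. A budget of $S$ switches costs $K^2T/S^2$. A budget of $B$ batches costs $KT/B$ when there are few arms, and about $T(\log K/B)^{2/3}$ when there are many. Imposing both costs a further $KT/(S+B)$. The lower bounds hold for randomized policies with adaptive batch sizes, while the matching algorithm is deterministic and uses a fixed grid. To our knowledge, neither budget has been studied before for rotting bandits.

## 2 Preliminaries

There are $K\ge2$ arms and a known horizon $T$. At round $t$ the learner pulls an arm $i(t)$. We number the pulls of each arm from $0$. Pull $n$ of arm $i$ returns $\mu_i(n)+\varepsilon_i(n)$. Given the past and the chosen arm, the noise $\varepsilon$ of each round satisfies $\mathbb E[e^{\theta\varepsilon}]\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\mathbb R$, where $\sigma\ge0$ is known.

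**Assumption 1.** Each $\mu_i$ is non-increasing and takes values in $[0,1]$.

This is the bounded class of Levine et al. (2017). It is contained in the class of Seznec et al. (2019) with decay bound $L=1$. Let $N_{i,t}$ be the number of pulls of arm $i$ before round $t$, with $N_{i,t}=0$ for $t\le1$, and let $N_i=N_{i,T+1}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

**The learning problem.** Fix an allocation $(N_i^\star)_i$ of $T$ pulls that maximizes the total mean reward. The regret is
$$R_T=\sum_i\sum_{n<N_i^\star}\mu_i(n)-\sum_i\sum_{n<N_i}\mu_i(n)\ \ge 0 .$$
There are as many underpulls as overpulls. Hence, for any real $\lambda$,
$$R_T=\sum_i\sum_{N_i\le n<N_i^\star}\big(\mu_i(n)-\lambda\big)+\sum_i\sum_{N_i^\star\le n<N_i}\big(\lambda-\mu_i(n)\big).\tag{1}$$

A *switch* is a round $t\ge2$ with $i(t)\ne i(t-1)$. A *batch* is a block of consecutive rounds whose length and sequence of arms are chosen at its start, using only internal randomness and the rewards of earlier batches.

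For integers $1\le S,B\le T$, let $\mathcal R(S,B)$ be the infimum of the worst-case expected regret over policies that never use more than $S$ switches and $B$ batches. Taking $S=T$ or $B=T$ removes the corresponding constraint.

**Known regret bounds.** We use one result from the literature.

**Proposition 1** (Lattimore and Szepesvári, 2020, proof of Thm. 15.2, with the gap capped at $1/2$). *With Gaussian noise of variance $\sigma^2$, every policy has $\mathbb E[R_T]\gtrsim\min\{T,\sigma\sqrt{KT}\}$ on some stationary instance with means in $[0,1]$.*

In the other direction, FEWA and RAW-UCB give $\mathcal R(T,T)\lesssim\sigma\sqrt{KT\log T}+K$.

## 3 FADE: Filtering against a descending threshold

FADE posts a threshold and pulls the arms whose upper confidence index is at least that threshold. The freedom to choose among these arms lets it save switches and tolerate old feedback. It has three positive integer parameters: a resolution $M\le T$, a visit length $\ell$, and a lag $d$.

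**The index.** Let $H=T/K$. A *dyadic window* is a set of pull numbers $I=[(j-1)h,jh)$ with $h\in\{1,2,4,\dots\}$ and $j\ge1$. Let $\widehat\mu_i(I)$ be the average reward of arm $i$ over $I$, and define
$$c(I)=2\sigma\sqrt{\frac{\log(j+H/h)}{h}},\qquad U_i(n)=\max\Big\{0,\ \min\Big\{1,\ \min_{I\subseteq[0,n)}\big(\widehat\mu_i(I)+c(I)\big)\Big\}\Big\}.$$
In particular $U_i(0)=1$. At round $t$, FADE uses the lagged index $U_{i,t}=U_i(N_{i,t-d+1})$. This index is non-increasing in $t$ and depends only on rounds up to $t-d$.

**Algorithm 1: FADE**

1. For $k=M,M-1,\dots,1$, call Clear$\big(\frac{k-1}{M},\frac kM\big)$.
2. Halt as soon as $T$ pulls have been made.

**Algorithm 2: Clear$(p,u)$**

1. Run a *phase* with threshold $p$ and ceiling $u$. Arm $i$ is *active* at round $t$ if $U_{i,t}\ge p$. Visit the arms in cyclic order. At each visit, pull the arm as long as it is active, up to $\ell$ times.
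2. As soon as no arm is active, return.
3. If the phase first reaches $\lceil T/M\rceil$ pulls, it *times out*. In that case, end it, call Clear$\big(\frac{p+u}2,u\big)$, call Clear$\big(p,\frac{p+u}2\big)$, and return.

All arms are active at threshold $0$, so the algorithm plays all $T$ rounds.

Several ingredients come from earlier work. The dyadic averages are those of EFF-FEWA (Seznec et al., 2019), the minimum over windows is that of RAW-UCB, and the widths follow MOSS (Audibert and Bubeck, 2009). Kim et al. (2022) compare an index with a threshold to discard arms from an infinite rotting pool. Descending thresholds are a standard way to emulate a greedy rule (Badanidiyuru and Vondrák, 2014). Lancewicki et al. (2021) showed that cycling over active arms absorbs delays in stationary bandits.

The timeout is what yields the optimal rates. A fixed grid of $M$ thresholds can lose order $T/M$. With timeouts, the loss is $O(T/M^2)$ and there are still at most $3M$ phases.

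## 4 Regret analysis

We first state the minimax rate and the guarantee of FADE. Section 4.1 outlines the proofs, and Section 4.2 draws consequences. For real $B>0$, define
$$\varphi(K,B)=\begin{cases}\dfrac KB & \text{if } B\ge K^3,\\[2ex] \Big(\dfrac{\log(eK^3/B)}{B}\Big)^{2/3} & \text{if } B<K^3.\end{cases}$$

**Theorem 1.** *For all $K\ge2$, $T\ge1$, $\sigma\ge0$ and $1\le S,B\le T$,*
$$\mathcal R(S,B)\ \asymp\ \min\Big\{T,\ \ \sigma\sqrt{KT}+\frac{K^2T}{S^2}+\frac{KT}{S+B}+T\varphi(K,B)\Big\}.$$

The upper bound follows by tuning the next result.

**Theorem 2.** *FADE makes at most $T/\ell+3KM$ switches and can be run in $\lceil T/d\rceil$ batches. Under Assumption 1,*
$$\mathbb E[R_T]\le 95\,\sigma\sqrt{KT}+\frac{4T}{M^2}+2D,\qquad\text{where } D=\min\Big\{Kd,\ K\ell+9dM\log\Big(1+\frac KM\Big)\Big\}.$$

**Comparison to FEWA and RAW-UCB.** The standard way to impose a budget on these algorithms is to repeat each decision $T/S$ times (Arora et al., 2012). This gives regret $\widetilde O(\sigma\sqrt{KT})+O(KT/S)$ with $S$ switches and $S$ batches. Theorem 1 shows that this is optimal up to logarithms when $S=B$. If only switches are limited, the excess regret per round improves from $K/S$ to $(K/S)^2$. If only batches are limited, the dependence on $K$ becomes logarithmic once $K^3>B$. As a by-product, the noise term has no factor $\sqrt{\log T}$.

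**Comparison to stochastic bandits.** The noise enters only through the stationary term $\sigma\sqrt{KT}$. The other three terms are present even when $\sigma=0$. In particular, for fixed $K$, budgets of order $\log\log T$ force regret $T^{1-o(1)}$.

**Comparison to adversarial bandits.** There, the regret against the best fixed arm with $S\ge K$ switches is $\widetilde\Theta(T\sqrt{K/S})$ (Dekel et al., 2014; Altschuler and Talwar, 2018). Regret $\sqrt{KT}$ then needs nearly $T$ switches. Rotting bandits lie strictly between the two classical models.

### 4.1 Sketch of the proof

**Upper bound.** The first lemma says that the index is nearly optimistic, and that a high index certifies every suffix of the observed pulls.

**Lemma 1.** *There are random variables $X_i,Y_i\ge0$ with $\mathbb E[X_i]\le13\sigma\sqrt{K/T}$ and $\sum_i\mathbb E[Y_i]\le41\sigma\sqrt{KT}$ such that, for all $0\le m\le n\le N_i$,*
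$$\text{(a)}\ \ \mu_i(n)\le U_i(n)+X_i,\qquad\qquad\text{(b)}\ \ \sum_{m\le s<n}\big(U_i(n)-\mu_i(s)\big)\le Y_i .$$

We apply (1) with $\lambda$ equal to the final ceiling. A pull made too early then costs nothing, provided that its mean is above $\lambda$. Only the phases whose interval contains $\lambda$ have a lower threshold, and the widths of these intervals decrease geometrically.

**Lemma 2.** *FADE has at most $3M$ phases. Let $p_t$ be the threshold at round $t$, and let $\lambda$ be the ceiling at round $T$. Then:*

- *(a) $U_{i,T}\le\lambda$ for all $i$;*
- *(b) $p_t$ is non-decreasing along the rounds at which $p_t<\lambda$;*
- *(c) $\sum_t(\lambda-p_t)_+\le4T/M^2$.*

It remains to pay for the pulls that the lagged index has not yet seen.

**Lemma 3.** *For each arm $i$ in some subset of the arms, mark one round $t_i$ at which FADE pulls it. Let $D_i$ be the number of pulls of $i$ in the rounds $(t_i-d,t_i]$. Then $\sum_iD_i\le D$.*

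**Lower bounds.** Fix a policy that respects both budgets, and let $R$ be its worst-case expected regret.

**Lemma 4.** *If $T\ge8K$, then $R\gtrsim T\min\{1,K^2/S^2\}$.*

Here all arms decay along the same line. A policy with few switches drives some arms well below a given level before the others reach it. It is punished when one of the others stops decaying at that level.

**Lemma 5.** *If $T\ge192K$, then $R\gtrsim T\min\{1,K/(S+B)\}$. Moreover, for all integers $m,q\ge1$ with $m8^{q-1}\le K-1$,*
$$R\gtrsim T\min\Big\{\frac1{m^2},\ \frac{qm}B\Big\}.$$

Here there are $m$ groups of arms at different levels, and each arm drops to zero after a heavy-tailed lifetime. Exploring groups in parallel costs $T/m^2$, because the higher group might contain an arm that never drops. Exploring them one at a time leaves about $B/m$ batches per group, so many pulls go to arms that have already dropped.

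### 4.2 Critical budgets and delays

Define
$$B^\star=\begin{cases}\sqrt{KT}&\text{if }K^5\le T,\\ (T/K)^{3/4}\log(eK^5/T)&\text{if }K^5>T.\end{cases}$$

**Corollary 1.** *Let $\sigma=1$. Along any sequence of parameters with $K/T\to0$, we have $\mathcal R(S,B)=O(\sqrt{KT})$ if and only if*
$$S=\Omega\big(K^{3/4}T^{1/4}\big),\qquad B=\Omega(B^\star),\qquad\text{and}\qquad S+B=\Omega\big(\sqrt{KT}\big).$$

The largest order of $B^\star$ is $T^{3/5}$, reached at $K\asymp T^{1/5}$. For $K=T^\kappa$ with $1/5<\kappa<1$, either budget can be polynomially smaller than $\sqrt{KT}$, but not both.

**Corollary 2.** *Suppose there are no budgets, but the reward of round $t$ can only be used from round $t+d$ on, where $1\le d\le T$ is known. The minimax regret is then of order $\min\{T,\ \sigma\sqrt{KT}+K+\Psi\}$, where*
$$\Psi=\begin{cases}Kd&\text{if }K^3d\le T,\\ T^{1/3}\big(d\log(eK^3d/T)\big)^{2/3}&\text{if }K^3d>T.\end{cases}$$

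For comparison, a delay adds $O(d\log K)$ to the stationary bounds (Lancewicki et al., 2021). It adds order $\sqrt{dT\log K}$ in adversarial bandits (Cesa-Bianchi et al., 2016; Zimmert and Seldin, 2020).

## 5 Conclusion

Rotting bandits have the regret of stochastic ones only for a learner that reacts polynomially often. We determined how often, up to constants, for switches, batches, and their combination. The rates come from the fact that regret depends only on the final allocation, so FADE needs to be precise only near the last level it reaches. Our upper bounds assume a known horizon and a bounded range of means. The trade-off for the larger class of Seznec et al. (2019), in which only the decay per pull is bounded, is not determined here.

## A Proof of the core FADE guarantees

### Proof of Lemma 1

Set $\varepsilon_i(n)=0$ for pulls that are never made. Let $\bar\varepsilon_i(I)$ be the average noise over $I$, and let $W_i(n)=\sum_{s<n}\varepsilon_i(s)$. Define
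$$X_i=\max_{I\subseteq[0,T)}\big(-\bar\varepsilon_i(I)-c(I)\big)_+,\qquad Y_i=26\sigma\sqrt{N_i+H}+2\max_{n\le N_i}|W_i(n)|.$$

*Inequality (a).* By monotonicity, every dyadic $I\subseteq[0,n)$ satisfies
$$\widehat\mu_i(I)+c(I)\ge\mu_i(n)+\bar\varepsilon_i(I)+c(I)\ge\mu_i(n)-X_i.$$
Since also $\mu_i(n)\le1$, (a) follows.

*Inequality (b).* This is trivial if $U_i(n)=0$. Otherwise $U_i(n)\le\widehat\mu_i(I)+c(I)$ for every dyadic $I\subseteq[0,n)$. Partition $[m,n)$ into its maximal dyadic windows, of which there are at most two of each length. Summing over them gives
$$\sum_{m\le s<n}\big(U_i(n)-\mu_i(s)\big)\le W_i(n)-W_i(m)+\sum_I|I|\,c(I).$$
Using $\log x\le\sqrt x$ and $jh\le n$, a window of length $h$ has $h\,c(I)\le2\sigma h^{1/4}(n+H)^{1/4}$. The last sum is therefore at most
$$\frac{4\sigma\, n^{1/4}(n+H)^{1/4}}{1-2^{-1/4}}\le26\sigma\sqrt{N_i+H},$$
which proves (b).

*Expectations.* If $\sigma=0$, then $X_i=Y_i=0$, so assume $\sigma>0$. Whether a round contributes to a given window is decided before its noise is drawn, and at most $h$ rounds contribute. The martingale Chernoff bound thus gives, for $x\ge0$,
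$$\mathbb P\big(-\bar\varepsilon_i(I)>c(I)+x\big)\le e^{-h(c(I)+x)^2/(2\sigma^2)}\le(j+H/h)^{-2}e^{-hx^2/(2\sigma^2)}.$$
Integrate over $x$, sum over windows, and use $\sum_{j\ge1}(j+z)^{-2}\le\min\{1/z,2\}$. This yields
$$\mathbb E[X_i]\le\sigma\sqrt{\frac\pi2}\sum_{h=1,2,4,\dots}\min\Big\{\frac{\sqrt h}H,\frac2{\sqrt h}\Big\}\le\frac{13\sigma}{\sqrt H},$$
where we split the sum into two geometric series at $h=2H$.

For $Y_i$, let $\eta=\sigma/\sqrt H$ and $V_i=\max_{n\le N_i}(|W_i(n)|-\eta n)$. The two processes $\exp\big(2\eta\sigma^{-2}(\pm W_i(N_{i,t})-\eta N_{i,t})\big)$ are supermartingales in $t$ starting at $1$. Ville's inequality gives $\mathbb P(V_i>y)\le2e^{-2\eta y/\sigma^2}$, so $\mathbb E[V_i]\le\sigma^2/\eta$. Since $\sum_iN_i=T$, Cauchy–Schwarz yields
$$\sum_i\mathbb E[Y_i]\le26\sigma\sqrt{2KT}+2\eta T+\frac{2K\sigma^2}\eta\le41\sigma\sqrt{KT}.\qquad\blacksquare$$

### Proof of Lemma 2

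A phase that times out uses at least $T/M$ rounds, so there are at most $M$ such phases. Each creates at most two further calls. Together with the $M$ top-level calls, this gives at most $3M$ phases.

When Clear$(p,u)$ returns, all indices are below $p$. Indeed, either it returns because no arm is active, or it returns right after a recursive call with the same $p$.

It follows by induction that all indices are at most $u$ when Clear$(p,u)$ is called. For the very first call, $u=1$. A first recursive call inherits its parent's ceiling. Every other call follows the return of a call with threshold $u$. Since indices never increase, this proves (a).

Ceilings are non-increasing in the order of the calls. A phase played with $p<\lambda$ therefore has $\lambda\in(p,u]$. At recursion depth $j\ge0$, the intervals $(p,u]$ are disjoint and have width $2^{-j}/M$, so at most one of them contains $\lambda$. Those that contain $\lambda$ are nested and are played in order of depth. This proves (b), and also
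$$\sum_t(\lambda-p_t)_+\le\Big\lceil\frac TM\Big\rceil\sum_{j\ge0}\frac{2^{-j}}M\le\frac{4T}{M^2}.\qquad\blacksquare$$

### Proof of Lemma 3

The bound $Kd$ is immediate. For the other bound, consider a phase that contains $k\ge1$ marked rounds, and the pulls counted by the corresponding $k$ numbers $D_i$.

The pulls made before the phase all lie in the $d$ rounds that precede it. There are at most $d$ of them in total.

For the pulls made within the phase, order the $k$ arms from the latest mark to the earliest, and let $i$ be the $j$-th. Indices never increase, so the $j-1$ arms marked later are active from the start of the phase until $t_i$. Suppose that $i$ has $x$ pulls in this phase during $(t_i-d,t_i]$, spread over $v$ visits, so that $x\le v\ell$. Between two consecutive such visits, each of those $j-1$ arms is pulled $\ell$ times. Hence
$$d\ge x+(j-1)(v-1)\ell\ge j(x-\ell),$$
that is, $x\le\ell+d/j$.

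The phase therefore contributes at most $k\ell+d(2+\log k)\le k\ell+3d\log(1+k)$. There are at most $3M$ phases, and their values of $k$ sum to at most $K$. By concavity, the total is at most $K\ell+9dM\log(1+K/(3M))$. $\blacksquare$

### Proof of Theorem 2

*Budgets.* At most $T/\ell$ visits contain $\ell$ pulls. A shorter non-empty visit is the last non-empty visit of its arm in that phase, so there are at most $3KM$ of these. This bounds the number of switches. The action at round $t$ is determined by the rewards of rounds up to $t-d$, so each block of $d$ rounds can be scheduled at its start.

*Underpulls.* Use (1) with the $\lambda$ of Lemma 2. For $n\ge N_i$, Lemmas 1(a) and 2(a) give
$$\mu_i(n)\le\mu_i(N_{i,T-d+1})\le U_{i,T}+X_i\le\lambda+X_i.$$
The first sum in (1) is thus at most $\sum_iN_i^\star X_i$.

*Overpulls.* Cut the pulls of arm $i$ into two consecutive parts, either of which may be empty. The first part ends with the last pull of $i$ made at a threshold at least $\lambda$. The second part contains the remaining pulls.

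Fix a non-empty part, and let $t$ be the round of its last pull. Every round $s$ of this part satisfies
$$\lambda-p_t\le(\lambda-p_s)_+.\tag{2}$$
For the first part, the left side is non-positive. For the second part, (2) follows from Lemma 2(b).

Let $n=N_{i,t-d+1}$. Since $i$ is active at round $t$, we have $U_i(n)\ge p_t$. The pulls of this part numbered $n$ or more occur in $(t-d,t]$, and each contributes at most $1$ to (1). The other overpulls of this part, if there are any, are numbered $m,\dots,n-1$ for some $m$. By Lemma 1(b), they contribute at most
$$(n-m)(\lambda-p_t)+Y_i.$$
By (2), this is at most $Y_i$ plus the sum of $(\lambda-p_s)_+$ over the rounds $s$ of the part.

Now sum over arms and parts, applying Lemma 3 once to the first parts and once to the second parts. We obtain
$$R_T\le\sum_iN_i^\star X_i+2\sum_iY_i+\sum_s(\lambda-p_s)_++2D.$$
The $N_i^\star$ are deterministic and sum to $T$. Taking expectations and applying Lemmas 1 and 2(c) completes the proof. $\blacksquare$

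## B Proofs of the lower bounds

All instances in this section are noiseless. The bounds also hold with Gaussian noise, since a learner could add such noise itself. We couple the runs on different instances by using the same internal randomness, which we call the *seed*. Note that $R$ also bounds the expected regret on any random instance drawn independently of the seed.

If some arm has mean at least $v$ at every pull, then
$$R_T\ge\sum_{t=1}^T\big(v-\mu_{i(t)}(N_{i(t),t})\big)_+.\tag{3}$$
Indeed, the pulls with mean below $v$ are the last pulls of their arms. Moving them all to that arm gives a feasible allocation that gains at least this much.

### Proof of Lemma 4

Assume $R\le T/32$, since otherwise we are done. Let $A=\lfloor T/(8K)\rfloor\ge T/(16K)$.

In the *base* instance, every arm has mean $\mu(n)=(1-n/(2A))_+$. For an arm $i$ and $a\in\{1,\dots,A\}$, *variant* $(i,a)$ changes only arm $i$, whose mean becomes $\mu(\min\{n,a-1\})$. This arm always has mean at least $\mu(a-1)>1/2$. The base and variant runs make the same pulls up to and including pull $a$ of arm $i$.

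Suppose the base run never makes that pull. Then both runs collect the same reward, which is at most $2AK\le T/4$, so the regret on the variant is at least $T/4$. This event therefore has probability at most $4R/T\le1/8$.

Let $g=\min\{A,\lceil KA/(16S)\rceil\}$. Call $(i,a)$ *long* if the base run makes pulls $a,\dots,a+g-1$ of arm $i$ in consecutive rounds. If pull $a$ is made but $(i,a)$ is not long, then this pull is among the last $g-1$ of a maximal stretch without switches. There are at most $S+1\le2S$ stretches, and so at most $2S(g-1)\le KA/8$ such pairs. A uniformly random pair $(i,a)$ is thus long with probability at least $3/4$.

Draw $a$ and an ordered pair of distinct arms $(i,j)$ uniformly. Both $(i,a)$ and $(j,a)$ are long with probability at least $1/2$. By symmetry, with probability at least $1/4$ both are long and $j$ receives pull $a$ first. In that case, pulls $a,\dots,a+g-1$ of $j$ precede pull $a$ of $i$, so they are also made on variant $(i,a)$. With $v=\mu(a-1)$, they contribute
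$$\sum_{s=1}^g\frac s{2A}\ge\frac{g^2}{4A}$$
to (3). Summing over $j\ne i$ and averaging over the variants, we get
$$R\ge\frac{K-1}4\cdot\frac{g^2}{4A}\ge\frac{KA}{32}\min\Big\{1,\frac{K^2}{256S^2}\Big\}\gtrsim T\min\Big\{1,\frac{K^2}{S^2}\Big\}.\qquad\blacksquare$$

### Proof of Lemma 5

Assume $R\le T/256$, since otherwise both claims hold. Fix $m,q$ as in the statement, and let $k=4^{q-1}$. Since $q\le2^{q-1}$, we have $mkq\le K-1$. Hence
$$a=\Big\lfloor\frac T{192\,mkq}\Big\rfloor\quad\text{satisfies}\quad a\ge1\quad\text{and}\quad\frac T{384}\le mkqa\le\frac T{192}.\tag{4}$$

**The instances.** Choose disjoint groups $G_1,\dots,G_m$ of $k$ arms each. Group $j$ has level $v_j=1-(j-1)/(4m)>3/4$. The remaining arms, of which there is at least one, have constant mean $1/2$.

Let $I_s=[2^sa,2^{s+1}a)$ for $0\le s<2q$, and let $\bar n=4^qa$. Each arm $i$ of each group draws an independent *lifetime* $\tau_i$ as follows:

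- for each $s$, with probability $2^{-s-1}$, it is uniform on the integers of $I_s$;
- with the remaining probability $4^{-q}$, it equals $\bar n$, and we call $i$ a *champion*.

In the *base* instance, an arm $i\in G_j$ has mean $\mu_i(n)=v_j\mathbf 1\{n<\tau_i\}$. In *variant* $j$, the champions of $G_j$ instead keep the mean $v_j$ forever.

Let $\theta_j$ be the first round of the base run at which a champion of $G_j$ receives pull $\bar n$, with $\theta_j=\infty$ if there is none. The base run and the run on variant $j$ make the same pulls up to round $\min\{\theta_j,T\}$. All events below refer to the base run.

- $C_j$ is the event that $G_j$ has exactly one champion.
- Group $j$ is *finished* if $C_j$ holds and $\theta_j\le T$.
- Group $j$ is *clean* if it is finished and no champion of a group $j'>j$ receives pull $2^qa$ before round $\theta_j$.

**Step 1: groups are often finished.** Since $k4^{-q}=1/4$, we have $\mathbb P(C_j)\ge\frac14\cdot\frac34=\frac3{16}$. Also $\mathbb E[\tau_i]\le2qa+a\le3qa$. By (4) and Markov's inequality, $\mathbb P(\sum_i\tau_i>T/2)\le1/32$.

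Suppose that $C_j$ holds, $\theta_j=\infty$, and $\sum_i\tau_i\le T/2$. The run on variant $j$ then has the same pulls and rewards as the base run, and at least $T/2$ of its pulls have mean at most $1/2$. By (3), its regret is at least $T/8$. Therefore
$$\mathbb P(j\text{ is finished})\ge\frac3{16}-\frac1{32}-\frac{8R}T\ge\frac18.\tag{5}$$

**Step 2: finished groups are often clean.** Fix $j$ and an arm $i$ in a group $j'>j$. Let $E_{i,n}$ be the event that $C_j$ holds and pull $n$ of arm $i$ is made before round $\theta_j$.

Fix the seed and the other lifetimes. All values $\tau_i\ge n$ give the same pulls up to and including pull $n$ of $i$, so $E_{i,n}$ holds either for all of them or for none. For $n<2^qa$, it follows that
$$\mathbb P(E_{i,n})\ge\mathbb P(\tau_i\ge n)\,\mathbb P(E_{i,n}\mid\tau_i=\bar n)\ge\mathbb P(\tau_i\ge n)\,4^q\,\mathbb P(E_{i,2^qa},\ \tau_i=\bar n).$$
Moreover,
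$$\sum_{n<2^qa}\mathbb P(\tau_i\ge n)\ge\sum_{s<q}|I_s|\,2^{-s-1}=\frac{qa}2.$$

On $E_{i,n}$, pull $n$ of $i$ is also made on variant $j$, where it contributes at least $1/(4m)$ to (3). Sum over $n$ and over the arms $i$ of all groups $j'>j$. A union bound and (4) give
$$R\ge\frac1{4m}\cdot\frac{qa}2\cdot4^q\sum_i\mathbb P(E_{i,2^qa},\ \tau_i=\bar n)\ge\frac T{768\,m^2}\,\mathbb P(j\text{ is finished but not clean}).$$
Combining this with (5), we obtain
$$R\le\frac T{12288\,m^2}\quad\Longrightarrow\quad\mathbb P(j\text{ is clean})\ge\frac1{16}\ \text{ for every } j.\tag{6}$$

**Step 3: few batches cause pulls of mean zero.** For a finished group $j$ and $q\le s<2q$, let $\beta_{j,s}\ge1$ be the number of batches that contain a pull of its champion with number in $I_s$. Let $Z_i$ be the number of pulls of arm $i$ with mean zero.

Fix $i\in G_j$, the seed, and the other lifetimes. Call the base run with $\tau_i=\bar n$ the *reference run*, and suppose that $j$ is finished in it. Its batches cut the pulls of $i$ numbered in $I_s$ into $\beta=\beta_{j,s}$ blocks. Their sizes $b_1,\dots,b_\beta$ sum to $2^sa$.

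Now let $\tau_i=n\in I_s$ instead. The policy makes the same pulls as in the reference run until the end of the batch that contains pull $n$ of $i$. All pulls of that block from $n$ onward are therefore made, and they have mean zero. Each $n\in I_s$ has probability $1/(2\cdot4^sa)$. These values of $\tau_i$ thus contribute at least
$$\frac1{2\cdot4^sa}\sum_{r=1}^\beta\frac{b_r^2}2\ge\frac1{2\cdot4^sa}\cdot\frac{(2^sa)^2}{2\beta}=\frac a{4\beta}$$
to the conditional expectation of $Z_i$.

The reference run has the law of the base run conditioned on $\tau_i=\bar n$. Summing over $s$ therefore gives
$$\mathbb E[Z_i]\ge4^q\,\mathbb E\Big[\mathbf 1\{\tau_i=\bar n,\ j\text{ is finished}\}\sum_{s=q}^{2q-1}\frac a{4\beta_{j,s}}\Big].$$
A finished group has exactly one champion. Summing over all arms and applying (3) to the base instance with $v=1/2$, we get
$$R\ge\frac{ka}2\,\mathbb E\Big[\sum_{j\text{ finished}}\ \sum_{s=q}^{2q-1}\frac1{\beta_{j,s}}\Big].\tag{7}$$

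**Step 4: the first claim.** Take $q=1$ and $m=K-1$, so that $k=1$. Cutting time at all switches and batch boundaries gives at most $S+B$ pieces, each with one arm and one batch. Hence $\sum_{j\text{ finished}}\beta_{j,1}\le S+B$.

Let $F$ be the number of finished groups. By (7), Cauchy–Schwarz, Jensen's inequality, (5) and (4),
$$R\ge\frac a2\cdot\frac{\mathbb E[F^2]}{S+B}\ge\frac a2\cdot\frac{(m/8)^2}{S+B}\gtrsim\frac{KT}{S+B}.$$

**Step 5: the second claim.** Return to general $m$ and $q$. We may assume the premise of (6), since otherwise $R\gtrsim T/m^2$. The number $Q$ of clean groups then has $\mathbb E[Q]\ge m/16$.

For each clean $j$ and each $q\le s<2q$, consider the interval of rounds spanned by the champion's pulls numbered in $I_s$. These $qQ$ intervals are pairwise disjoint. This is clear within a group. For clean groups $j<j'$, the intervals of $j$ end before $\theta_j$, and those of $j'$ start after $\theta_j$.

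An interval meets one more batch than the number of batch boundaries it contains. Hence $\sum_{j\text{ clean}}\sum_s\beta_{j,s}\le B+qm$. As in Step 4,
$$R\ge\frac{ka}2\cdot\frac{(qm/16)^2}{B+qm}\gtrsim T\,\frac{qm}{B+qm}\gtrsim T\min\Big\{1,\frac{qm}B\Big\}.\qquad\blacksquare$$

## C Minimax regret analysis

Let $f(y)=y\log(1+K/y)$ for $y>0$. This function is increasing and satisfies $f(2y)\le2f(y)$. Write $\varphi=\varphi(K,B)$. When $B<K^3$, the number $x=\varphi^{-1/2}$ satisfies
$$x\le K\qquad\text{and}\qquad\frac\varphi6\le\frac{f(x)}B\le\varphi.\tag{8}$$
To see this, let $z=K^3/B>1$ and $\Lambda=\log(ez)\in[1,z]$. Then $K/x=(z\Lambda)^{1/3}\in[z^{1/3},z]$, and so
$$\Lambda/6\le\log(2z^{1/6})\le\log(1+K/x)\le\Lambda.$$
Multiplying by $x/B$ and using $x\Lambda/B=\varphi$ gives (8).

### Proof of Theorem 1

**Upper bound.** If $S<6K$ or $\varphi>1$, the claimed rate is of order $T$, and always pulling the same arm suffices. Otherwise, set
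$$d=\lceil T/B\rceil\le\frac{2T}B,\qquad\ell=\lceil2T/S\rceil\le\frac{3T}S,\qquad M_0=\Big\lfloor\frac S{6K}\Big\rfloor\ge\frac S{12K}.$$
By Theorem 2, every $M\le M_0$ respects both budgets.

If $B\ge K^3$, take $M=M_0$. Then $T/M^2\le144K^2T/S^2$ and $D\le Kd\le2T\varphi$.

If $B<K^3$, take $M=\min\{M_0,\lceil x\rceil\}$. Then $T/M^2\le144K^2T/S^2+T\varphi$. Since $x\ge1$, we have $f(M)\le2f(x)$, and (8) gives
$$D\le K\min\{d,\ell\}+9d\,f(M)\le\frac{6KT}{S+B}+36\,T\varphi.$$
In both cases, Theorem 2 gives the claimed bound.

**Lower bound.** It suffices to prove $R\gtrsim\min\{T,w\}$ for each of the four terms $w$ in the theorem. Proposition 1 handles the first.

Consider the noiseless stationary instance in which one uniformly random arm has mean $1$ and the others have mean $0$. With probability at least $1/2$, the policy misses this arm during the first $\min\{T,\lfloor K/2\rfloor\}$ rounds. Hence $R\gtrsim\min\{T,K\}$, which settles the case $T<192K$.

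For $T\ge192K$, Lemma 4 and the first claim of Lemma 5 handle the second and third terms. For the fourth, we use the second claim of Lemma 5.

If $B\ge K^3$, take $q=1$ and $m=K-1$. This gives $R\gtrsim T(K-1)/B\ge T\varphi/2$.

If $B<K^3$, take $m=\min\{\lceil x\rceil,K-1\}$. Then $x/2\le m\le2\max\{1,x\}$, so $m^{-2}\ge\min\{1,\varphi\}/4$. Let $q$ be the largest integer with $m8^{q-1}\le K-1$. Then $1+K/m\le1+8^q\le9^q$, and (8) gives
$$\frac{qm}B\ge\frac{f(m)}{B\log9}\ge\frac{f(x)}{2B\log9}\ge\frac\varphi{12\log9}.$$
Thus $R\gtrsim T\min\{1,\varphi\}$. $\blacksquare$

### Proof of Corollary 1

Since $\sqrt{KT}=o(T)$, Theorem 1 shows that $\mathcal R(S,B)=O(\sqrt{KT})$ exactly when each of its last three terms is $O(\sqrt{KT})$. The first two of these give the conditions on $S$ and $S+B$.

As a function of $\log B$, the quantity $\log\varphi(K,B)$ is continuous, with slope in $[-4/3,-2/3]$. It therefore suffices to check that $\varphi(K,B')\asymp\sqrt{K/T}$ at some $B'\asymp B^\star$. Let $y=K^5/T$.

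If $y\le1$, then $B^\star\ge K^3$ and $\varphi(K,B^\star)=\sqrt{K/T}$.

If $y>1$, take $B'=B^\star/2$. Then $K^3/B'=2y^{3/4}/\log(ey)$ lies in $(y^{1/4},2y^{3/4}]$. Hence $\log(eK^3/B')\asymp\log(ey)$ and $\varphi(K,B')\asymp\sqrt{K/T}$. $\blacksquare$

### Proof of Corollary 2

A policy with delay $d$ can be run in $\lceil T/d\rceil$ batches, so its worst-case regret is at least $\mathcal R(T,\lceil T/d\rceil)$. Conversely, consider the policy in the proof of Theorem 1 for $S=T$ and $B=\lfloor T/d\rfloor$. It either ignores all rewards or has lag $\lceil T/B\rceil\ge d$, so it can be run with delay $d$.

By the slope bound above, both values of $B$ give $T\varphi(K,B)\asymp T\varphi(K,T/d)=\Psi$. If $K\le T$, the two middle terms of Theorem 1 with $S=T$ sum to order $K$. If $K>T$, both the rate of Theorem 1 and the claimed rate are of order $T$. $\blacksquare$
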